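\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,csquotes}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\tO}{\widetilde{O}}

\title{On the equivalence of dropout noise injection and $L_2$ regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual argument that dropout acts as $L_2$ regularisation in logistic regression rests on a Taylor series that can diverge. This paper proves an equivalence without any expansion, and without assumptions on the weights, the labels or the dimension. For dropout rates of at least one half, and on every dataset of $n$ examples whose feature values have comparable magnitudes, the optimal dropout loss lies between the optimal values of two $L_2$-regularised problems. Their regularisation strengths differ by a factor $O(\log^2 n)$, and this order is best possible. We determine all multiplicative noises that admit such an equivalence. We also show that the model trained by dropout alone attains the distribution-free risk bounds of ridge logistic regression up to logarithmic factors, and that it approaches the support vector machine on large-margin data with many weak features.
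\end{abstract}

\section{Introduction}
We study whether training logistic regression with dropout amounts to training it with an $L_2$ regulariser. \citet{wager13} argued that it does, by truncating the Taylor series of the dropout regulariser at second order. Two obstacles have since appeared. \citet{helmbold15} proved that no convex function approximates this regulariser within any factor. \citet{schluter19} observed that the series has a finite radius of convergence, which dropout perturbations exceed unless the weights are kept small. To assume small weights is circular, since keeping them small is the effect one set out to explain. That paper closes with two questions. Can a connection between dropout and regularisation be formally established? For which variations of dropout could the approximation be valid?

Both obstacles concern the regulariser at an arbitrary weight vector. We compare the two training problems \emph{after optimisation}, and in this form we answer both questions.

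\paragraph{Our main result.} Let $L$ be the average log loss on $n$ examples, and let $D^*$ be the infimum of the dropout loss over all weight vectors. Put
\[
M(\kappa):=\min_b\; L(b)\,e^{\kappa\|b\|^2}.
\]
This is $L_2$ regularisation of $\log L$, and its minimisers are ordinary ridge logistic regression solutions. Let the dropout rate be $\delta\ge 1/2$, with noise variance $\lambda=\delta/(1-\delta)$.
\begin{displayquote}
There is an absolute constant $c>0$ such that, for every dataset with $\pm1$ features, in every dimension,
\begin{equation}\label{eq:main}
M\Big(\frac{c\lambda}{\log^2(3n)}\Big)\;\le\; D^*\;\le\; M(\lambda).
\end{equation}
Both regularisation strengths are optimal up to constants (Theorem \ref{th:main}). Furthermore,
\begin{enumerate}
\item a mean-one multiplicative noise $\xi$ admits dimension-free bounds of this form if and only if $\Prob(\xi\le0)>0$ and $\xi$ has an exponential moment (Theorem \ref{th:noise});
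\item every near-minimiser of the dropout loss satisfies a ridge-type oracle inequality, for every data distribution on such features (Theorem \ref{th:risk});
\item at rate $1/2$, if the margin is large and the features are individually weak, every near-minimiser is close to the hard-margin support vector machine (Theorem \ref{th:svm}).
\end{enumerate}
\end{displayquote}
There is no additive or multiplicative error in (\ref{eq:main}): only the regularisation strength changes. The bounds (\ref{eq:main}) and the oracle inequality extend to real features of comparable magnitudes. We show that (\ref{eq:main}) needs some condition of this kind.

\paragraph{Organisation of this paper.} Section \ref{sec:prelim} fixes notation and Section \ref{sec:context} reviews earlier work. Section \ref{sec:bounds} develops the bounds that replace the Taylor expansion. Section \ref{sec:main} proves the main result and classifies the variations of dropout. Section \ref{sec:model} treats the trained model.

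\section{Preliminaries}\label{sec:prelim}
The data are $(x_i,y_i)\in\R^d\times\{\pm1\}$ for $i\le n$, and $z_i:=y_ix_i$. We write $\avg{\cdot}$ for the average over $i$ and $\|\cdot\|$ for the Euclidean norm. The log loss is $\ell(u):=\log(1+e^{-u})$, and $L(\beta):=\avg{\ell(z_i\cdot\beta)}$.

\paragraph{Noised margins.} Let $\delta\in(0,1)$ and $q:=1-\delta$. The dropout variables $\xi_1,\dots,\xi_d$ are independent, equal to $0$ with probability $\delta$ and to $1/q$ otherwise. They have mean $1$ and variance $\lambda=\delta/q$. For a weight vector $\beta$ set
\[
m_i:=z_i\cdot\beta,\qquad W_i:=\sum_j(\xi_j-1)z_{ij}\beta_j,\qquad S_i:=m_i+W_i .
\]
The dropout loss is $D(\beta):=\avg{\E\,\ell(S_i)}$, the dropout regulariser is $R:=D-L$, and $D^*:=\inf_\beta D(\beta)$. The infimum need not be attained. It satisfies $\delta^d\log2\le D^*\le\log 2$.

We call the features \emph{$\rho$-balanced} if $0<\rho\le|x_{ij}|\le1$ for all $i,j$. The case $\rho=1$ is that of \emph{sign features}. Since $D^*$ does not change when a feature is rescaled, this only restricts the range of magnitudes within each feature.

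\paragraph{Facts about the log loss.} We use the elementary inequalities
\begin{equation}\label{eq:f1}
e^{-|u|}\log2\le\ell(u)\le e^{-u},\qquad 0<-\ell'(u)\le\ell(u),\qquad \ell''(u+t)\ge e^{-|t|}\ell''(u).
\end{equation}
Let $H$ be the binary entropy in nats. If $\alpha=-\ell'(u)$, then
\begin{equation}\label{eq:f2}
\alpha(1-\alpha)=\ell''(u)\ge\tfrac14e^{-|u|},\qquad H(\alpha)=\ell(u)+\alpha u\le(1+|u|)e^{-|u|}.
\end{equation}
Let $\psi(t):=\min(t^2,|t|)$. Integrate the last inequality of (\ref{eq:f1}) twice, as in \citet{bach10}, and use $e^{-t}-1+t\ge\psi(t)/3$ for $t\ge0$. This gives, for all real $w$,
\begin{equation}\label{eq:f3}
\ell(w)\ge H(\alpha)-\alpha w+\tfrac13\,\alpha(1-\alpha)\,\psi(w-u).
\end{equation}

\paragraph{The $L_2$ problem.} For $\kappa>0$, the minimum defining $M(\kappa)$ is attained, by (\ref{eq:f1}). It is positive and non-decreasing in $\kappa$. A minimiser $b$ satisfies
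\begin{equation}\label{eq:kkt}
\avg{-\ell'(z_i\cdot b)\,z_i}=2\kappa L(b)\,b ,
\end{equation}
so it also minimises the ridge objective $L+\Lambda\|\cdot\|^2$ with $\Lambda=\kappa L(b)$.

Let $\mu_\star$ be the point of least norm in the convex hull of the $z_i$, and let $\gamma:=\|\mu_\star\|$. Then $z_i\cdot\mu_\star\ge\gamma^2$ for all $i$. If $\gamma>0$, then $\mu_\star$ is the direction of the hard-margin support vector machine and $\gamma$ is its margin. Taking $b=\mu_\star/(2\kappa)$ gives
\begin{equation}\label{eq:margin}
M(\kappa)\le e^{-\gamma^2/(4\kappa)}.
\end{equation}

\paragraph{A note on prediction layers of networks.} The constants in (\ref{eq:main}) do not depend on the data. Consider any network with a binary cross-entropy output whose last hidden layer has $\rho$-balanced activations, with dropout applied to that layer only. We may take the infimum over the lower layers throughout Theorem \ref{th:main}. The equivalence therefore also holds for such networks, with the $L_2$ penalty on the output weights.

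\section{Second order accounts of dropout}\label{sec:context}
\citet{bishop95} used a second order expansion to identify small additive noise with a Tikhonov regulariser. \citet{wager13} applied the method to dropout and obtained
\[
R(\beta)\approx R_2(\beta):=\frac\lambda2\,\Big\langle\ell''(m_i)\sum_jx_{ij}^2\beta_j^2\Big\rangle .
\]
For sign features this is $\frac\lambda2\avg{\ell''(m_i)}\|\beta\|^2$. \citet{wang13} instead replaced $W_i$ by a Gaussian variable, and \citet{wei20} carried second order expansions to deep networks. For the log loss, these approximations are supported by experiments and by heuristic or limiting arguments.

\paragraph{The failure of the expansion.} The singularities of $\ell$ are the odd multiples of $\pi\sqrt{-1}$, so its Taylor series at $m$ has radius $\sqrt{m^2+\pi^2}$. \citet{schluter19} reports $2\pi$, but the objection raised there only needs the radius to be finite. The error survives optimisation. On separable data $\inf(L+R_2)=0$, as one sees by scaling up a separating vector, whereas $D^*>0$. Theorem \ref{th:main} shows that a valid statement is obtained by exponentiating the variance term.

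\paragraph{Rigorous results.} \citet{helmbold15} give distributions on which dropout and $L_2$, each at a fixed strength, have very different classification errors. This is compatible with (\ref{eq:main}), which compares losses at matched strengths. The generalisation bounds for dropout in classification that are closest to ours control the weights by other means. \citet{mcallester13} has an explicit norm term. \citet{wager14} assume a Poisson topic model and restrict the weights to be evenly spread. \citet{mianjy20} project onto a norm ball. \citet{jain15} bound the excess \emph{dropout} risk, and note that its relation to the true risk is unclear beyond the squared loss. We know of no earlier two-sided, dimension-free comparison of unconstrained dropout logistic regression with $L_2$ regularisation.

\section{Bounds without assumptions on the weights}\label{sec:bounds}
For an upper bound on $D^*$ we need only one good weight vector. The $L_2$ solution has small coordinates automatically, and this removes the circularity. The Jensen step below is that of \citet{maaten13}.

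\begin{lemma}\label{lem:upper}
Let $|x_{ij}|\le1$. Let the $\xi_j$ be i.i.d.\ with mean one and $\E e^{t(\xi_j-1)}\le e^{\kappa t^2}$ for $|t|\le1/(2\kappa)$. Then $D^*\le M(\kappa)$. For dropout, this applies with $\kappa=\max(\lambda,1)$.
\end{lemma}
\begin{proof}
Let $b$ attain $M(\kappa)$. By (\ref{eq:kkt}) and $-\ell'\le\ell$, we have $|b_j|\le1/(2\kappa)$ for all $j$. So at $\beta=b$ we have $\E e^{-W_i}\le e^{\kappa\|b\|^2}$. Using concavity of the logarithm twice,
\[
\E\,\ell(S_i)\le\log\big(1+e^{\kappa\|b\|^2}e^{-m_i}\big)\le e^{\kappa\|b\|^2}\ell(m_i).
\]
Now average over $i$. For dropout, use $|\xi_j-1|\le\max(\lambda,1)$ and $e^s\le1+s+s^2$ for $|s|\le 1/2$.
\end{proof}

A lower bound must hold for every $\beta$, however large. We obtain one by testing the noise against a bounded function. The next lemma is a version, for dropout variables, of the classical dual form of Khintchine's inequality \citep[cf.][]{salem47,ms90}.

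\begin{lemma}\label{lem:test}
Let $a,v\in\R^d$ with $\|v\|_\infty\le1$ and $q\delta\|v\|^2\le1/3$, and let $W=\sum_ja_j(\xi_j-1)$. There is a function $G$ of $\xi$ with
\[
|G|\le1,\qquad \E G=0,\qquad \E[WG]\ge\frac\delta2\sum_j|a_jv_j|.
\]
Moreover, for every real $u$,
\begin{equation}\label{eq:psi}
\E\,\psi(u+W)\ge\frac\delta2\Big(\sum_j|a_jv_j|-q\|v\|^2\Big).
\end{equation}
\end{lemma}
\begin{proof}
Change the signs of the $v_j$ so that $a_jv_j\ge0$. Let $\xi'$ be an independent copy of $\xi$ and let $\zeta:=q(\xi-\xi')$. Each $\zeta_j$ equals $1$ or $-1$ with probability $q\delta$ each, and is $0$ otherwise. Put $G:=\E[\sin(v\cdot\zeta)\mid\xi]$. Then $|G|\le1$, $\E G=0$ and $\E G^2\le2q\delta\|v\|^2$. Exchanging $\xi$ and $\xi'$ changes the sign of $\zeta$, so
\[
\E[WG]=\frac1{2q}\E[(a\cdot\zeta)\sin(v\cdot\zeta)]
=\delta\sum_ja_j\sin v_j\prod_{k\ne j}\big(1-2q\delta(1-\cos v_k)\big).
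\]
Each product is at least $1-q\delta\|v\|^2\ge2/3$, and $|\sin v_j|\ge\frac56|v_j|$. This proves the first claim. For (\ref{eq:psi}), take expectations in $\psi(u+W)\ge(u+W)G-G^2/4$, which holds because $|G|\le1$.
\end{proof}

In the next two lemmas the features are $\rho$-balanced and
\[
\nu:=\rho^2\delta^2\lambda=\rho^2\delta^3/q .
\]
Both proofs use a vector $v$ that may violate $\|v\|_\infty\le1$. Let $J:=\{j:|v_j|>1\}$, so that $|J|\le\|v\|^2$, and let $\beta'$ be $\beta$ with its coordinates in $J$ set to zero. Restricting to the event that all of $J$ is dropped gives
\begin{equation}\label{eq:drop}
D(\beta)\ge\delta^{|J|}D(\beta').
\end{equation}
Lemma \ref{lem:test} is then applied only to coordinates outside $J$.

\begin{lemma}\label{lem:dual}
For $\alpha_1,\dots,\alpha_n\in(0,1)$, let $h:=\avg{H(\alpha_i)}$ and $\mu:=\avg{\alpha_iz_i}$. Then
\[
D^*\ge h-7000\,\frac{\log^2(e/h)}{\nu h}\,\|\mu\|^2 .
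\]
\end{lemma}
\begin{proof}
Let $I:=\avg{\alpha_i(1-\alpha_i)}$, so that $I\le h$. Put $v:=6\mu/(\rho\delta I)$ and $s:=q\|v\|^2\le36\|\mu\|^2/(\nu I^2)$. We claim that $D^*\ge h(1-3s)$, and may assume $s\le1/3$. For any $\beta$, apply (\ref{eq:f3}) with $\alpha_i$ to the $i$th noised margin of $\beta'$, and then apply (\ref{eq:psi}):
\[
D(\beta')\ge h-\mu\cdot\beta'+\frac{I\delta}6\Big(\rho\sum_j|\beta'_jv_j|-s\Big)
=h-\mu\cdot\beta'+\sum_j|\mu_j\beta'_j|-\frac{I\delta s}6\ge h(1-s).
\]
Since $\delta^{|J|}\ge1-q|J|\ge1-s$, the claim follows from (\ref{eq:drop}).

It remains to show $I\ge h/(8Y)$ for $Y:=\log(e/h)$, as $3\cdot36\cdot64\le7000$. Write $\alpha_i=-\ell'(u_i)$ and $t:=\avg{e^{-|u_i|}}$. The function $f(x)=x\log(e/x)$ is concave and increasing on $(0,1]$, so (\ref{eq:f2}) gives $t\le4I$ and $h\le f(t)$. On the other hand, $f(h/(2Y))=h(Y+\log(2Y))/(2Y)<h$. Hence $t\ge h/(2Y)$.
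\end{proof}

When the loss is very small we need a second bound. The splitting into blocks is borrowed from \citet{ms90}.

\begin{lemma}\label{lem:sep}
$D^*\ge(3n)^{-1}e^{-24\gamma^2/\nu}$.
\end{lemma}
\begin{proof}
Put $v:=2\mu_\star/(\rho\delta)$ and fix $\beta$. As $\mu_\star$ lies in the convex hull of the data, some $i$ has $z_i\cdot\beta'\le\mu_\star\cdot\beta'$. Let $S'$ be the noised margin of $\beta'$ on this example.

Give each $j\notin J$ the mass $q\delta v_j^2\le1/4$. Partition these coordinates into as few blocks of mass at most $1/3$ as possible. At most one block has mass $\le1/6$, so the number of blocks is $k\le1+6q\delta\|v\|^2$. Apply Lemma \ref{lem:test} within each block, with $a_j=z_{ij}\beta'_j$, to get independent $G_1,\dots,G_k$. Then $\Phi:=\prod_l(1-G_l)$ satisfies $0\le\Phi\le2^k$ and $\E\Phi=1$, and
\[
\E[\Phi S']\le z_i\cdot\beta'-\frac{\delta\rho}2\sum_j|\beta_j'v_j|\le0 .
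\]
By Jensen's inequality, $\E\,\ell(S')\ge2^{-k}\E[\Phi\,\ell(S')]\ge2^{-k}\log2$. Using (\ref{eq:drop}) and $\log(1/\delta)\le q/\delta$,
\[
D(\beta)\ge\frac{\delta^{|J|}2^{-k}\log2}{n}\ge\frac1{3n}\,e^{-6(q/\delta)\|v\|^2}=\frac1{3n}\,e^{-24\gamma^2/\nu}.\qedhere
\]
\end{proof}

\section{The appropriateness of the $L_2$ approximation}\label{sec:main}
We can now state the main result in full. For $\rho=1$ and $\delta\ge1/2$ we have $\nu\ge\lambda/4$, which gives (\ref{eq:main}).

\begin{theorem}\label{th:main}
For every $\delta\in(0,1)$ and every dataset with $\rho$-balanced features,
\[
M\Big(\frac{10^{-6}\,\nu}{\log^2(3n)}\Big)\le D^*\le M\big(\max(\lambda,1)\big).
\]
The factor $\log^2(3n)$ may be replaced by $\log^2(e/D^*)$, and by $1$ if $D^*\le(3n)^{-2}$.

Conversely, for every $\delta\ge1/2$ and all large $n$, there is a dataset with sign features on which $M(\lambda/17)<D^*$, and one on which $D^*<M(100\lambda/\log^2(3n))$.
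\end{theorem}

\begin{proof}
\emph{The two bounds.} The upper bound is Lemma \ref{lem:upper}. If $D^*\le(3n)^{-2}$, Lemma \ref{lem:sep} gives $\sqrt{D^*}\ge3nD^*\ge e^{-24\gamma^2/\nu}$. Then $D^*\ge M(\nu/192)$ by (\ref{eq:margin}).

In general, put $Y:=\log(e/D^*)$, $\kappa:=\nu/(28000\,Y^2)$ and $\Lambda:=\kappa D^*$. Let $b$ minimise $L(b)+\Lambda\|b\|^2$, with minimum value $V$. Take $\alpha_i=-\ell'(z_i\cdot b)$ in Lemma \ref{lem:dual}. Stationarity gives $\mu=2\Lambda b$, and (\ref{eq:f2}) gives
\[
h=L(b)+\mu\cdot b=V+\|\mu\|^2/(4\Lambda).
\]
If $h\le D^*$, then $V\le D^*$. If $h>D^*$, then Lemma \ref{lem:dual} gives
\[
D^*\ge h-\frac{7000\,Y^2}{\nu D^*}\|\mu\|^2=h-\frac{\|\mu\|^2}{4\Lambda}=V .
\]
In both cases $L(b)\le D^*(1-\kappa\|b\|^2)\le D^*e^{-\kappa\|b\|^2}$, so $M(\kappa)\le D^*$. Finally, $Y\le3\log(3n)$ whenever $D^*>(3n)^{-2}$.

\emph{Optimality of the upper bound.} Let $d=1$ and $z_i=1$ for all $i$. Then $D^*=\delta\log2\ge e^{-1/\lambda}\log2$. For $b\ge0$ we have $-\ell'(b)/\ell(b)\ge1/2$, so $\ell(b)\le e^{-b/2}\log2$. Therefore
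\begin{equation}\label{eq:one}
M(\kappa)\le e^{-1/(16\kappa)}\log2,
\end{equation}
and $M(\lambda/17)<D^*$.

\emph{Optimality of the lower bound.} Take one feature, followed by $N$ identical copies of a second feature. The two values in $z_i$ are $(+,+)$ for $n-3$ examples, $(+,-)$ for two examples, and $(-,-)$ for one. Let $p:=3/n$, $t:=\log((1-p)/p)$, and $h:=H(p)=(3\log n+O(1))/n$.

Give the first feature weight $qt$ and each copy weight $t/N$. As $N\to\infty$, the noised contribution of the copies converges in mean to $\pm t$. If the first feature is dropped, the limiting loss is $h$. If it is kept, the limiting loss is
\[
\frac{(n-3)\ell(2t)+2\ell(0)+\ell(-2t)}n=\frac{2\log n+O(1)}n\le0.7\,h .
\]
So $D^*\le he^{-q/4}$ for large $N$.

For an arbitrary $b$, use (\ref{eq:f3}) with $\alpha_i=p$ on the first $n-3$ examples and $\alpha_i=1-p$ on the others. The weights of the copies cancel, leaving
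\[
L(b)\ge h-2p|b_1|\ge h(1-x),\qquad x:=2|b_1|/\log(n/3).
\]
The last example is the negative of the first $n-3$. Hence also
\[
nL(b)\ge\min_u\big[(n-3)\ell(u)+\ell(-u)\big]\ge\log(n-2),
\]
so $L(b)\ge h/4$ for large $n$. Since $\max(1-x,1/4)\ge e^{-3x}$, minimising over $b_1$ yields
\[
M(\kappa)\ge h\exp\big(-9/(\kappa\log^2(n/3))\big).
\]
This exceeds $D^*$ once $\kappa>36/(q\log^2(n/3))$. As $1/q\le2\lambda$, the claim follows.
\end{proof}

\paragraph{Low noise.} The Taylor argument suggests that the equivalence improves as $\delta\to0$. In the worst case it deteriorates. By (\ref{eq:one}), an upper bound $D^*\le M(\kappa)$ for all sign datasets requires $\kappa\ge1/(16\log(1/\delta))$. Now take $d=1$ and $(z_1,z_2,z_3)=(1,1,-1)$. Here $D^*=\min L+O(\delta)$. The minimiser of $L$ is non-zero, so $M(\kappa)\ge\min L+c\min(\kappa,1)$ for some $c>0$. A lower bound $M(\kappa)\le D^*$ therefore requires $\kappa=O(\delta)$. The ratio of the two strengths must diverge.

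\paragraph{Sparse features.} If zero entries are allowed, the ratio is at least of order $n$, even when each example is charged only for its own non-zero features. Let $\delta=1/2$ and $n\ge2$, and take $n$ blocks of $t$ features, with $t$ large. For $i\ge2$, let $z_i$ be the indicator of block $i$. Let $z_1$ be $+1$ on block $1$ and $-1$ elsewhere.

Put weight $4n$ on block $1$ and weight $1$ elsewhere. Except with probability $ne^{-t/18}$, every block keeps at least $t/3$ features, and then all $S_i\ge2t/3$. Since always $S_i\ge-2nt$, we get $D^*\le e^{-t/20}$.

Suppose now that $\avg{\ell(z_i\cdot b)\exp(\kappa\sum_jx_{ij}^2b_j^2)}\le D^*$ for some $b$. Then every margin of $b$ is at least $t/21$. The sum $s$ of the weights on block $1$ equals the sum of all margins, so $s\ge nt/21$. The term of the first example is at least $e^{-s+\kappa s^2/t}\log2$, and it must be below $\log2$. This forces $\kappa<t/s\le21/n$.

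\paragraph{Variations of dropout.} Now let the $\xi_j$ be i.i.d.\ copies of any random variable $\xi$ with mean one. Call $\xi$ \emph{$L_2$-equivalent} if for each $n$ there are $\kappa_1,\kappa_2\in(0,\infty)$ such that $M(\kappa_1)\le D^*\le M(\kappa_2)$ on all datasets of $n$ examples with sign features, in all dimensions.

\begin{theorem}\label{th:noise}
A noise $\xi$ is $L_2$-equivalent if and only if $\Prob(\xi\le0)>0$ and $\E e^{t|\xi|}<\infty$ for some $t>0$. In that case one can take $\kappa_1=c/\log^2(3n)$ and $\kappa_2=C$, where $c$ and $C$ depend only on $\xi$.
\end{theorem}

Thus Bernoulli, Gaussian and Poisson dropout are $L_2$-equivalent. Log-normal noise, gamma noise and uniform noise on $[0,2]$ are not. A second order argument cannot detect this distinction, because it sees only the variance.

\begin{proof}
Assume both conditions. The exponential moment gives $\E e^{t(\xi-1)}\le e^{Kt^2}$ near $t=0$, for some $K$. So Lemma \ref{lem:upper} applies for all large $\kappa$.

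For the lower bound, let $\delta:=\Prob(\xi\le0)\in(0,1)$. Replace $\xi$ by its conditional expectation $\xi'$ given the indicator of $\{\xi\le0\}$. This takes some value $-a\le0$ with probability $\delta$. Then replace $\xi'$ by $1+(\xi'-1)/(1+a)$, which is the dropout variable of rate $\delta$. The first step does not increase $D(\beta)$, by Jensen's inequality. Nor does the second, since for centred $W$ the function $\theta\mapsto\E\,\ell(m+\theta W)$ is convex and is smallest at $0$. Theorem \ref{th:main} now applies.

Conversely, suppose $\xi>0$ almost surely. For $n=d=1$ and $z_1=1$, dominated convergence gives $D^*=\inf_\beta\E\,\ell(\beta\xi)=0<M(\kappa_1)$.

Finally, suppose the upper bound holds for $n=3$. Take three blocks of $N$ features, with $z_i$ equal to $-1$ on block $i$ and $+1$ elsewhere. The constant weights $1/(6\kappa_2)$ show that $D^*\le M(\kappa_2)\le e^{-N/(12\kappa_2)}$. By convexity and symmetry, $D^*$ is the infimum over constant weight vectors:
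\[
D^*=\inf_{t\in\R}\E\,\ell(tX),\qquad X:=\sum_{j\le2N}\xi_j-\sum_{j>2N}\xi_j .
\]
For $t\le0$ the expectation is at least $\log2$, by Jensen's inequality. Hence $D^*\ge\Prob(X\le0)\log2$. If one term is removed from $X$, the rest is at most $2N$ with probability at least $1/2$ for large $N$, by the law of large numbers. Removing a term of either sign shows that $\Prob(\xi\le-2N)$ and $\Prob(\xi\ge2N)$ are both at most $2\Prob(X\le0)$. So $\xi$ has exponential tails.
\end{proof}

\section{The model that dropout learns}\label{sec:model}
Theorem \ref{th:main} compares optimal values. We now return to Bernoulli dropout and study the weights that it produces.

\paragraph{Risk.} Dropout can make individual weights arbitrarily large, so we keep the predicted probabilities at least $1/(2n)$ away from $0$ and $1$. This does not change the predicted labels. The resulting test loss is
\[
\bar\ell(u):=-\log\Big(\frac{1-1/n}{1+e^{-u}}+\frac1{2n}\Big).
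\]
For $n\ge2$ it satisfies $0\le\bar\ell\le\log(2n)$, $\bar\ell\le\ell+2/n$ and $|\bar\ell''|\le1/4$. Below, $\tO$ hides factors polynomial in $\log(2nd)$ and $1/\rho$.

\begin{theorem}\label{th:risk}
Let $\delta\ge1/2$. Draw $n\ge2$ examples independently from any distribution $P$ with $\rho$-balanced features. Let $\hat\beta$ be any estimator with $D(\hat\beta)\le D^*+1/n$, and put $M_P:=\inf_be^{\lambda\|b\|^2}\E_P\,\ell(z\cdot b)$. Then, in expectation over the sample,
\[
\E_P\,\bar\ell(z\cdot\hat\beta)\le M_P+\tO\Big(\frac d{\lambda n}+\sqrt{\frac{M_P}n}+\frac1n\Big).
\]
\end{theorem}

Since $\|x\|^2\le d$, this is the familiar trade-off $\lambda\|b\|^2+\|x\|^2/(\lambda n)$ of ridge regularisation. It gives the two standard rates of $L_2$ methods.
\begin{enumerate}
\item Let $d\ge n$ and $1\le r\le\sqrt n$, and choose $\lambda=d/(r\sqrt n)$. The excess risk over all $b$ with $\sqrt d\,\|b\|\le r$ is $\tO(r/\sqrt n)$.
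\item Let a unit vector separate $P$ with margin $\gamma_P$, where $\gamma_P^2\ge4\log n$, and choose $\lambda=\gamma_P^2/(4\log n)$. Then $M_P\le1/n$, and the risk is $\tO(d/(\gamma_P^2n))$.
\end{enumerate}
Arbitrary features in $[-1,1]$, including sparse ones, are covered after recoding $x_j$ as the pair $(2\pm x_j)/3$. The new features are $\frac13$-balanced, and they represent $x\cdot b$ with squared norm $\frac92\|b\|^2$.

The proof uses Theorem 1 of \citet{srebro10}. Let $0\le\phi\le A$ and $|\phi''|\le A'$, and let a class of functions have worst-case Rademacher complexity $\mathfrak r$. With probability at least $1-1/n$, every $f$ in the class satisfies
\begin{equation}\label{eq:sst}
\E_P\,\phi(f)\le\avg{\phi(f)}+K\Big(\sqrt{\avg{\phi(f)}\Delta}+\Delta\Big),\qquad \Delta:=A'\mathfrak r^2\log^3n+\frac{A\log n}n ,
\end{equation}
where $K$ is an absolute constant.

\begin{proof}
Put $B:=\log(2n)$, $T:=(qd+1)/n$, and
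\[
\Omega(\beta):=\sum_j\min(\beta_j^2/q,\,|\beta_j|),\qquad \omega(\beta):=\min(\Omega(\beta),1).
\]

\emph{Step 1: the size of the noise.} For any $\beta$, take $v_j=\theta\min(|\beta_j|/q,1)$ with $\theta=\rho/(2\max(1,\Omega))$. Then $q\|v\|^2\le\theta^2\Omega\le1/4$ and $\sum_j|z_{ij}\beta_jv_j|\ge\rho\theta\Omega$. So (\ref{eq:psi}) gives
\begin{equation}\label{eq:size}
\E\,\psi(W_i)\ge\rho^2\omega(\beta)/16\qquad\text{for all }i.
\end{equation}

\emph{Step 2: the regulariser is large at a near-minimiser.} From now on $D,L,R,\Omega,\omega$ are evaluated at $\hat\beta$, and $c,C$ denote positive absolute constants. We claim that
\begin{equation}\label{eq:gap}
L+c\rho^2\omega D/B\le D+1/n .
\end{equation}
Let $U_i:=\ell(S_i)-\ell(m_i)-\ell'(m_i)W_i\ge0$, so that $R=\avg{\E U_i}$. By (\ref{eq:f3}) and (\ref{eq:size}), $R\ge\rho^2\omega\avg{\ell''(m_i)}/48$. If $|W_i|\le1$, then $\ell''(S_i)\le3\ell''(m_i)$ by (\ref{eq:f1}). Otherwise
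\[
U_i=\int_{m_i}^{S_i}\ell''(u)(S_i-u)\,du\ge\ell''(S_i)\int_0^1te^{-t}\,dt\ge\ell''(S_i)/4 .
\]
Consequently,
\begin{equation}\label{eq:curv}
\rho^2\omega\avg{\E\,\ell''(S_i)}\le148R .
\end{equation}

Next let $\theta:=1-1/B$ and $\alpha_i:=-\ell'(\theta S_i)$. By (\ref{eq:f2}) and (\ref{eq:f3}),
\[
\ell(\theta S_i)=H(\alpha_i)-\theta\alpha_iS_i\le\theta\ell(S_i)+H(\alpha_i)/B .
\]
The dropout loss of $\theta\hat\beta$ is at least $D-1/n$, so $D\le B/n+\avg{\E H(\alpha_i)}$. Treating $|S_i|\le B$ and $|S_i|>B$ separately in (\ref{eq:f2}) gives $H(\alpha_i)\le CB(\ell''(S_i)+1/n)$. Thus $D/B\le C(\avg{\E\,\ell''(S_i)}+1/n)$. Together with (\ref{eq:curv}), this proves (\ref{eq:gap}).

\emph{Step 3: complexity.} If $\Omega(\beta)\le s$, the coordinates with $|\beta_j|\le q$ have Euclidean norm at most $\sqrt{qs}$, and the others have $L_1$ norm at most $s$. The corresponding class of linear functions therefore has
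\[
\mathfrak r\le\sqrt{qsd/n}+s\sqrt{2\log(2d)/n}.
\]
For $s=\tO(1)$, this gives $\mathfrak r^2=\tO(sT)$.

Let $\tau_0:=192B/\rho^2$. We apply (\ref{eq:sst}) to $\bar\ell$ for every power of two $s\in[1/n,2\tau_0^2]$. We also apply it, with $s=1$, to a smooth ramp $\phi$ that falls from $1$ to $0$ on $[\rho^2/96,\rho^2/48]$. The event that any of these bounds fails contributes $\tO(1/n)$ to the expected risk. We show that outside this event
\begin{equation}\label{eq:goal}
\E_P\,\bar\ell(z\cdot\hat\beta)\le D+\tO\big(T+\sqrt{D/n}\big).
\end{equation}

\emph{Step 4: moderate weights.} Suppose $\Omega(\hat\beta/\tau_0)\le1$. Then $\Omega\le\tau_0^2$, so $\hat\beta$ lies in one of our classes with $s=\tO(\omega+1/n)$. Its empirical $\bar\ell$-loss is at most $L+2/n$, and $L\le D\le2$. Hence
\[
\E_P\,\bar\ell(z\cdot\hat\beta)\le L+\tO\big(\sqrt{\omega DT}+\sqrt{D/n}+T\big).
\]
By the inequality of arithmetic and geometric means, the first error term is at most $c\rho^2\omega D/B+\tO(T)$. So (\ref{eq:gap}) gives (\ref{eq:goal}).

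\emph{Step 5: large weights.} Otherwise $\Omega(\hat\beta/\tau)=1$ for some $\tau>\tau_0$. Put $a:=\rho^2\tau/96\ge2B$. Applying (\ref{eq:size}) to $\hat\beta/\tau$ gives $\E|W_i|\ge6a$. As $W_i$ is centred, its negative part has mean at least $3a$. Since $\ell(u)\ge\max(-u,0)$, every example with $m_i\le2a$ has $\E\,\ell(S_i)\ge a\ge2B$. Such examples form a fraction at most $D/(2B)$ of the sample. The bound for the ramp, at $\hat\beta/\tau$, then gives
\[
P(z\cdot\hat\beta\le a)\le2\avg{\phi(m_i/\tau)}+\tO(T)\le D/B+\tO(T).
\]
As $\bar\ell(u)\le B\,\mathbf 1\{u\le a\}+3/n$, we obtain (\ref{eq:goal}) again.

To finish, Lemma \ref{lem:upper} shows that the expectation of $D$ over the sample is at most $M_P+1/n$. Take expectations in (\ref{eq:goal}) and use $q\le1/\lambda$.
\end{proof}

\paragraph{Weights.} On separable data, ridge logistic regression tends in direction to the support vector machine as its penalty vanishes \citep{rosset03}. Dropout can reach the same direction at the fixed rate $1/2$. For sign features, the $j$th coordinate of $\mu_\star$ is the correlation of feature $j$ with the label under the weighting of the support vectors. So $\|\mu_\star\|_\infty$ is small when all features are individually weak.

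\begin{theorem}\label{th:svm}
Let $\delta=1/2$, let the features be signs, and suppose that $\gamma>0$ and
\[
\varepsilon:=\Big(\|\mu_\star\|_\infty^2+\frac1\gamma+\frac{\log(2n)}{\gamma^2}\Big)^{1/2}\le\frac1{160}.
\]
If $D(\beta)\le2D^*$, then a positive multiple of $\beta$ equals $\mu_\star+w+u$, where
\[
\|w\|\le20\varepsilon\|\mu_\star\|,\qquad\|u\|_1\le20\varepsilon\gamma^2 .
\]
\end{theorem}

The smallest training margin of $\mu_\star$ is $\gamma^2$. Thus $u$ changes the score of any input by at most a fraction $20\varepsilon$ of that margin.

\begin{proof}
The variables $\xi_j-1$ are uniform signs, so
\[
D^*\le D(\mu_\star)\le e^{-\gamma^2}\prod_j\cosh\mu_{\star j}\le e^{-\gamma^2/2}.
\]
Let $i$ minimise $m_i$. Then $\Prob(S_i\le0)\le nD(\beta)/\log2\le3ne^{-\gamma^2/2}<1/2$. Since $W_i$ is symmetric, $m_i>0$. Rescale $\beta$ so that $m_i=\gamma^2$, which does not change the event $\{S_i\le0\}$. Then $\mu_\star\cdot\beta\ge\gamma^2$, and for a uniform sign vector $\sigma$,
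\begin{equation}\label{eq:tail}
\Prob(\sigma\cdot\beta\ge\gamma^2)\le3ne^{-\gamma^2/2}.
\end{equation}

We bound this probability from below by a change of measure. Let $p\in\R^d$ satisfy $\|p\|_\infty\le1/2$, $\|p\|\le\gamma$ and $p\cdot\beta\ge\gamma^2$. Let $Q$ be the product measure on signs with mean $p$. Under $Q$, the centred variable $X=(\sigma-p)\cdot\beta$ has $\E X^4\le3(\E X^2)^2$, because each summand does. The Cauchy--Schwarz and H\"older inequalities give
\[
Q(X>0)\ge\frac{(\E|X|)^2}{4\E X^2}\ge\frac{(\E X^2)^2}{4\E X^4}\ge\frac1{12}.
\]
Under $Q$, the log density $\sum_j\log(1+p_j\sigma_j)$ has mean at most $\|p\|^2/2+\|p\|_4^4$ and variance at most $2\gamma^2$. By Chebyshev's inequality, it exceeds its mean by more than $7\gamma$ with probability at most $1/24$. Hence
\[
\Prob(\sigma\cdot\beta\ge\gamma^2)\ge\tfrac1{24}\exp\big(-\|p\|^2/2-\|p\|_4^4-7\gamma\big).
\]
Comparing with (\ref{eq:tail}), every such $p$ satisfies
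\begin{equation}\label{eq:p}
\tfrac12(\gamma^2-\|p\|^2)-\|p\|_4^4\le7\gamma+\log(72n)\le7\varepsilon^2\gamma^2 .
\end{equation}

Put $\eta:=20\varepsilon\le1/8$. Suppose that some $g$ with $\|g\|_\infty\le1$ and $\|g\|\le\gamma$ has $g\cdot(\beta-\mu_\star)\ge\eta\gamma^2$. Let $x:=g\cdot\mu_\star/\gamma^2\in[-1,1]$ and
\[
p:=(1-\eta^2)\mu_\star+\eta(g-x\mu_\star).
\]
Then $p\cdot\beta\ge(1-\eta^2-\eta x)\gamma^2+\eta(x+\eta)\gamma^2=\gamma^2$. The two summands of $p$ are orthogonal, so $\|p\|^2\le(1-\eta^2+\eta^4)\gamma^2$. Also $|p_j|\le2|\mu_{\star j}|+\eta|g_j|\le1/2$, whence $\|p\|_4^4\le(128\varepsilon^2+8\eta^4)\gamma^2$. Now (\ref{eq:p}) gives $\eta^2/2-8.5\,\eta^4\le135\,\varepsilon^2$. The left side is at least $0.36\,\eta^2=144\,\varepsilon^2$, a contradiction.

So no such $g$ exists. The norm dual to $\max(\|g\|_\infty,\|g\|/\gamma)$, evaluated at $\beta-\mu_\star$, is the minimum of $\|u\|_1+\gamma\|w\|$ over all decompositions $\beta-\mu_\star=u+w$. It is therefore at most $\eta\gamma^2$.
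\end{proof}

\section{Concluding remarks}
For features of comparable magnitude and dropout rates of at least one half, the equivalence between dropout and $L_2$ regularisation survives the failure of its Taylor series derivation. It holds between the optimised problems, up to a factor of order $\log^2n$ in the regularisation strength, and the trained model inherits the statistical guarantees of ridge. The examples of Section \ref{sec:main} show that sparse features, vanishing dropout rates and strictly positive noise each break this worst-case equivalence. Our results cover binary labels and dropout at the prediction layer. It remains open whether they extend to a softmax layer with a factor that is only logarithmic in the number of classes.

\begin{thebibliography}{99}\small
\bibitem[Bach(2010)]{bach10} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 2010.
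\bibitem[Bishop(1995)]{bishop95} C.~M. Bishop. Training with noise is equivalent to Tikhonov regularization. \emph{Neural Computation}, 7, 1995.
\bibitem[Helmbold and Long(2015)]{helmbold15} D.~P. Helmbold and P.~M. Long. On the inductive bias of dropout. \emph{JMLR}, 16, 2015.
\bibitem[Jain et~al.(2015)]{jain15} P.~Jain, V.~Kulkarni, A.~Thakurta and O.~Williams. To drop or not to drop: robustness, consistency and differential privacy properties of dropout. arXiv:1503.02031, 2015.
\bibitem[McAllester(2013)]{mcallester13} D.~McAllester. A PAC-Bayesian tutorial with a dropout bound. arXiv:1307.2118, 2013.
\bibitem[Mianjy and Arora(2020)]{mianjy20} P.~Mianjy and R.~Arora. On convergence and generalization of dropout training. \emph{NeurIPS}, 2020.
\bibitem[Montgomery-Smith(1990)]{ms90} S.~J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc.\ AMS}, 109, 1990.
\bibitem[Rosset et~al.(2003)]{rosset03} S.~Rosset, J.~Zhu and T.~Hastie. Margin maximizing loss functions. \emph{NIPS}, 2003.
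\bibitem[Salem and Zygmund(1947)]{salem47} R.~Salem and A.~Zygmund. On a theorem of Banach. \emph{PNAS}, 33, 1947.
\bibitem[Schluter(2019)]{schluter19} N.~Schluter. On approximating dropout noise injection. arXiv:1905.11320, 2019.
\bibitem[Srebro et~al.(2010)]{srebro10} N.~Srebro, K.~Sridharan and A.~Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896. Conference version: Smoothness, low noise and fast rates, \emph{NIPS}, 2010.
\bibitem[van der Maaten et~al.(2013)]{maaten13} L.~van der Maaten, M.~Chen, S.~Tyree and K.~Weinberger. Learning with marginalized corrupted features. \emph{ICML}, 2013.
\bibitem[Wager et~al.(2013)]{wager13} S.~Wager, S.~Wang and P.~Liang. Dropout training as adaptive regularization. \emph{NIPS}, 2013.
\bibitem[Wager et~al.(2014)]{wager14} S.~Wager, W.~Fithian, S.~Wang and P.~Liang. Altitude training: strong bounds for single-layer dropout. \emph{NIPS}, 2014.
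\bibitem[Wang and Manning(2013)]{wang13} S.~Wang and C.~Manning. Fast dropout training. \emph{ICML}, 2013.
\bibitem[Wei et~al.(2020)]{wei20} C.~Wei, S.~Kakade and T.~Ma. The implicit and explicit regularization effects of dropout. \emph{ICML}, 2020.
\end{thebibliography}
\end{document}
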